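# Limits of Acceleration in Straggler-Robust Distributed Optimization with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server that loses more workers than its gradient code allows can still converge when the local costs share a minimizer. We ask how fast. Consider $m$ workers with convex $L$-smooth costs and a common minimizer. Suppose that the average cost keeps quadratic growth $\sigma$ after any $r$ terms are deleted, and put $\kappa=L/\sigma$. In each round an arbitrary set of at most $s\le r$ workers is silent. We give an algorithm that reaches relative accuracy $\epsilon\le 1/8$ in
$$O\Big(\Big(\sqrt\kappa+\frac sr\sqrt{\frac sm}\;\kappa\Big)\log\frac1\epsilon\Big)$$
rounds. For $\kappa\ge160$, $40\log_2\kappa\le s\le r\le m/2$ and high enough dimension, we prove a matching lower bound for every deterministic first-order method. It holds for consistent least squares, even when the straggler schedule is known in advance. In this range, any fixed fraction of stragglers makes gradient descent optimal up to a constant factor. For $r=m/2$, the accelerated rate survives exactly up to a straggler fraction of order $\kappa^{-1/3}$. Under further conditions on $s$, we also give lower bounds for gradient-coded systems and, with one query point per round, for individually strongly convex costs.

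## I. Introduction

Large convex programs are commonly solved by a server that sends its estimate to many workers and combines the gradients they return. Some workers answer late or not at all. The gradient codes of Tandon et al. [2] address this by storing each part of the data on $d$ machines, so that the full gradient survives $d-1$ stragglers. Atallah, Rahnavard and Enyioha [1] ask what a server should do when that allowance is exceeded. Their algorithm, SRDO, either ignores the missing workers or substitutes stale gradients. Their linear-rate statements concern costs with a common minimizer, and their experiments solve a consistent overdetermined linear system. They suggest that a better code could improve the rate. This paper asks how much improvement is available from any first-order algorithm and any code.

Liu, Gupta and Vaidya [3] study costs that are redundant, in the sense that deleting a bounded number of them leaves the minimizer unchanged. They prove linear convergence of unaccelerated gradient descent when the straggler fraction is below the inverse condition number. Karakus et al. [4] create approximate redundancy by encoding the data, and obtain convergence to an approximate solution for arbitrary straggler patterns. For Byzantine workers, a harder kind of fault, Gaucher et al. [5] obtain the accelerated rate at a faulty fraction of order $\kappa^{-3/2}$.

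Lower bounds are known when every gradient is delayed [6], for stochastic optimization with idle workers [7], and for slowly changing communication graphs [8]. Gradient descent is also known to be optimal on a nonconvex class defined by secant inequalities [9]. For a fixed family of smooth convex costs, most of which return exact gradients in every round, we know of no earlier lower bound beyond the classical $\sqrt\kappa\log(1/\epsilon)$ [10], [11].

We show that the rate is governed by
$$\tau=\frac rs\sqrt{\frac ms},\tag{1}$$
where $m$ is the number of workers, $s$ bounds the stragglers in a round, and $r$ is the number of costs that can be deleted without losing quadratic growth. Momentum can be sustained for about $\tau$ rounds. Theorem 1 gives an algorithm that takes $O((\sqrt\kappa+\kappa/\tau)\log(1/\epsilon))$ rounds. Theorem 2 shows that no deterministic method does better in high dimension when $\kappa\ge160$ and $40\log_2\kappa\le s\le r\le m/2$.

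Three further results complete the picture. Corollary 1 shows that the cyclic placement used in [1] does not improve this order when $s\ge100\,d\log_2\kappa$ and $d$ divides $m$ and $r$. Theorem 3 treats individually strongly convex costs, up to a factor $\ln(em/s)$, for one query point per round, large $\kappa$ and $20\sqrt{m\log_2\kappa}\le s\le m/2$. Proposition 2 shows that the logarithmic condition on $s$ in Theorem 2 cannot be removed.

Several ingredients are borrowed. Our outer loop uses the observation of Metelev et al. [8] that acceleration tolerates an objective that decreases over time, which they arrange by never restoring a failed link. Nesting one accelerated method inside another follows [12], [13]. The lower bound starts from the path quadratic of Nesterov [10] and the resisting oracle of Nemirovski and Yudin [11]. Its new element is a hierarchy of shortcuts that improves the conditioning of the path, while every shortcut is held by stragglers whenever it could reveal a later coordinate.

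## II. Problem Setup and Background

Worker $w\in[m]=\{1,\dots,m\}$ holds a function $f_w:\mathbb R^N\to\mathbb R$. The server seeks
$$x^*=\arg\min_{x\in\mathbb R^N}\ \frac1m\sum_{w=1}^m f_w(x).$$
The initial estimate is the origin, and an output $\hat x$ is *$\epsilon$-accurate* if $\|\hat x-x^*\|\le\epsilon\|x^*\|$.

In each round the server announces a list of at most $q$ points, where $q$ does not depend on $N$. Every worker that is not a straggler returns the value and gradient of its function at all listed points. A *deterministic method* computes each list, and its output, from the problem parameters and the earlier replies in an arbitrary way. Long lists cover several servers with different estimates, different points for different workers, and late replies to old points. Our algorithm needs only $q=1$.

### A. Coded Placement

In a coded system the functions $f_w$ are data parts, and the stragglers are machines that store several parts each. In the *cyclic placement* of [2], machine $i\in[m]$ stores parts $i,\dots,i+d-1$ modulo $m$. We allow a responding machine to send any message formed from the values and gradients of its parts at the listed points. This includes SRDO with one partition and one replica, for any stepsizes, consensus weights and delay bound. Except in Corollary 1, each function is held by its own worker.

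**Remark 1.** The rate stated in [1, Sec. V-A] is governed by the row sum $1-\mu<1$ of the consensus matrix and involves no strong convexity modulus. With such a matrix, servers that all hold $x^*$ are moved to $(1-\mu)x^*$. The first inequality in the proof of Lemma 1 of [1] therefore fails unless $x^*=0$. We use the setting of [1] but none of its convergence statements.

## III. Main Algorithm: Nested Acceleration with Stale Gradients

The algorithm runs in epochs. An epoch has $J$ phases, and a phase has $H$ rounds. With the constants of Section III-B, set
$$H=\min\{\lfloor\sqrt{m/s}\rfloor,\lfloor\sqrt\kappa\rfloor\},\qquad J=\min\{\lfloor r/s\rfloor,\lfloor\sqrt\kappa/H\rfloor\},\qquad \beta=\frac{sL}m,$$
$$a_j=\frac j{2L},\quad A_j=\frac{j(j+1)}{4L},\quad \bar L=\beta+\frac1{A_H},\quad \lambda_i=\frac i{2\bar L},\quad \Lambda_i=\frac{i(i+1)}{4\bar L}.$$
Then $A_j=A_{j-1}+a_j$ and $La_j^2\le A_j$. Likewise $\Lambda_i=\Lambda_{i-1}+\lambda_i$ and $\bar L\lambda_i^2\le\Lambda_i$.

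**Algorithm 1** (one epoch, from $x$ to $x^+$).

1. **Initialization.** Set $S=[m]$ and $Y_0=Z_0=x$.
2. For $i=1,\dots,J$, run the following phase.
   - Set $\bar v=(\Lambda_{i-1}Y_{i-1}+\lambda_iZ_{i-1})/\Lambda_i$ and $y_0=z_0=\bar v$.
   - For $j=1,\dots,H$:
     - **Push step.** Send $v_j=(A_{j-1}y_{j-1}+a_jz_{j-1})/A_j$. Note that $v_1=\bar v$.
     - **Pull step.** Let $\Gamma_j$ be the set of workers that reply. If $j=1$, replace $S$ by $S\cap\Gamma_1$. Form
       $$g_j=\frac1m\sum_{w\in S\cap\Gamma_j}\nabla f_w(v_j)+\frac1m\sum_{w\in S\setminus\Gamma_j}\nabla f_w(\bar v).$$
     - **Update step.** Set
       $$z_j=\bar v-\frac{\sum_{l\le j}a_lg_l}{1+\beta A_j},\qquad y_j=\frac{A_{j-1}y_{j-1}+a_jz_j}{A_j}.$$
   - Set $\bar g=A_H^{-1}\sum_{j\le H}a_jg_j$, $\;Y_i=y_H$ and $Z_i=Z_{i-1}-\lambda_i\bar g$.
3. **Output** $x^+=(Z_J+\sigma\Lambda_JY_J)/(1+\sigma\Lambda_J)$.

### A. Remark on the Treatment of Stragglers

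The algorithm combines the two responses to stragglers considered in [1]. A worker that misses the first round of a phase is ignored until the epoch ends, even if it returns earlier. A worker of $S$ that misses a later round is represented by its gradient at $\bar v$, which the server has stored and which is fewer than $H$ rounds old. The first device contributes the factor $r/s$ in (1), and the second contributes $\sqrt{m/s}$.

### B. Assumptions on the Costs and the Stragglers

**Assumption 1.** Each $f_w$ is convex with an $L$-Lipschitz gradient, and $x^*$ minimizes every $f_w$.

For $S\subseteq[m]$ write
$$F_S(x)=\frac1m\sum_{w\in S}\big(f_w(x)-f_w(x^*)\big).$$
All terms are nonnegative, so $F_S\le F_{S'}$ whenever $S\subseteq S'$.

**Assumption 2.** There is $\sigma>0$ such that $F_S(x)\ge\frac\sigma2\|x-x^*\|^2$ for all $x$ and all $S$ with $|S|\ge m-r$. We write $\kappa=L/\sigma\ge1$.

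**Assumption 3.** At most $s$ workers straggle in each round, where $1\le s\le r<m$. There is no limit on how long a worker remains a straggler.

**Remark 2.** Under these assumptions, gradient descent that ignores stragglers takes $O(\kappa\log(1/\epsilon))$ rounds. Indeed, if $S$ replies and $g=\nabla F_S(x)$, then $\langle g,x-x^*\rangle\ge F_S(x)+\|g\|^2/(2L)$. Hence $\|x-g/L-x^*\|^2\le(1-1/\kappa)\|x-x^*\|^2$.

## IV. Convergence Analysis for the Main Algorithm

A phase provides the same guarantee as one exact gradient step on an $\bar L$-smooth function.

**Lemma 1.** Let Assumptions 1 and 3 hold. Consider one phase, with $S$ as it stands after the first round of that phase. There is an affine function $\ell\le F_S$ with gradient $\bar g$ such that
$$F_S(y_H)\le\ell(\bar v)-\frac{\|\bar g\|^2}{2\bar L}.$$

*Proof.* See Appendix A. ∎

**Proposition 1.** Under Assumptions 1–3, every epoch satisfies
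$$\|x^+-x^*\|^2\le\Big(1+\frac{J^2H^2}{20\kappa}\Big)^{-1}\|x-x^*\|^2.$$

*Proof.* Let $S_i$ be the set used in phase $i$, with $S_0=[m]$. Apply Lemma 1 to phase $i$. Since $\ell$ is affine and $\bar L\lambda_i^2\le\Lambda_i$,
$$\Lambda_iF_{S_i}(Y_i)\le\Lambda_{i-1}\ell(Y_{i-1})+\lambda_i\ell(x^*)+\lambda_i\langle\bar g,Z_{i-1}-x^*\rangle-\frac{\lambda_i^2}2\|\bar g\|^2.$$
We have $\ell(x^*)\le0$ and $\ell\le F_{S_i}\le F_{S_{i-1}}$. The last two terms equal $\frac12\|Z_{i-1}-x^*\|^2-\frac12\|Z_i-x^*\|^2$. Thus $\Lambda_iF_{S_i}(Y_i)+\frac12\|Z_i-x^*\|^2$ does not increase with $i$.

At most $Js\le r$ workers are removed during the epoch, so Assumption 2 applies to $S_J$. It gives
$$\sigma\Lambda_J\|Y_J-x^*\|^2+\|Z_J-x^*\|^2\le\|x-x^*\|^2.$$
By convexity the left side is at least $(1+\sigma\Lambda_J)\|x^+-x^*\|^2$. Finally, $s/m\le H^{-2}$ gives $\bar L\le5L/H^2$, and so $\sigma\Lambda_J\ge J^2H^2/(20\kappa)$. ∎

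**Theorem 1.** Let Assumptions 1–3 hold and $0<\epsilon<1$. For every straggler sequence, repeated epochs of Algorithm 1 produce an $\epsilon$-accurate point within
$$\sqrt\kappa+168\max\{\sqrt\kappa,\ \kappa/\tau\}\ln(1/\epsilon)$$
rounds.

*Proof.* Let $K=JH$, so that $1\le K\le\sqrt\kappa$. If $J=\lfloor\sqrt\kappa/H\rfloor$ or $H=\lfloor\sqrt\kappa\rfloor$, then $K\ge\sqrt\kappa/2$. Otherwise $K=\lfloor r/s\rfloor\lfloor\sqrt{m/s}\rfloor\ge\tau/4$. In both cases $K\ge\frac14\min\{\sqrt\kappa,\tau\}$.

Since $K^2\le\kappa$, we have $\ln(1+K^2/(20\kappa))\ge K^2/(21\kappa)$. By Proposition 1, $\lceil42\kappa K^{-2}\ln(1/\epsilon)\rceil$ epochs suffice. Each takes $K$ rounds. ∎

## V. Lower Bounds on the Convergence Rate

### A. Construction of the Costs

A quadratic built on a path of length $P$ reveals one coordinate per round, but its condition number is of order $P^2$. We add long edges that lower this to order $\tau P$. A long edge can reveal a distant coordinate only while the method's progress lies between its two ends. During those rounds its holders will be the stragglers.

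A *block* of length $P$ is a weighted multigraph on $\{0,\dots,P\}$ in which each edge is held by a set of workers. A *path block* has only the *short edges* $\{t-1,t\}$, each of weight 1 and held by all workers.

A *tree block* has the short edges together with long edges, defined as follows. Take integers $D\ge0$ and $\nu\ge1$ with
$$(D+1)\nu\le s/2,\tag{2}$$
and put
$$h=\lceil\sqrt{m/s}\rceil,\qquad P=h2^D,\qquad s_j=\Big\lfloor\frac s{16}\Big(\frac78\Big)^j\Big\rfloor+\nu\quad(0\le j\le D).$$
The *intervals of level $j$* are $[ih2^j,(i+1)h2^j]$ for $0\le i<2^{D-j}$. They form a binary tree with root $[0,P]$. For each interval $I$ of level $j$, a *long edge* of weight $h(3/2)^j$ joins its ends. It is held by a set $W_I$ of $s_j$ workers. By (2),
$$s_j\ge\frac s{16}\Big(\frac78\Big)^j,\qquad\sum_{j=0}^Ds_j\le s.\tag{3}$$
The total edge weight $\Pi$ of either kind of block is at most $P+P\sum_{j\ge0}(3/4)^j=5P$.

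Write $\gamma_e$ for the weight of an edge $e$. For $u=(u_0,\dots,u_P)$ define
$$E_w(u)=\sum_{e=\{t,t'\}\text{ held by }w}\gamma_e(u_t-u_{t'})^2,\qquad E_S=\frac1m\sum_{w\in S}E_w.$$
The block has *resistance at most $R$ for $S$* if $(u_t-u_0)^2\le R\,E_S(u)$ for all $u$ and $t$. By Cauchy–Schwarz, a path block has resistance at most $Pm/|S|$.

Call a nonempty family $\mathcal B$ of intervals *rooted* if it is closed under taking parents, and put $\|\mathcal B\|=\sum_{I\in\mathcal B}|W_I|$.

**Lemma 2.** In each of the following cases, the sets $W_I$ can be chosen so that
$$\sum_{I\in\mathcal B}|W_I\cap S|\ge2\phi\,(\|\mathcal B\|-M)\tag{4}$$
for every rooted family $\mathcal B$ and every set $S$ of the stated size.

- (a) $s\le r\le m/2$, $\;\nu=20$ and $|S|\ge m-r$, with $\phi=1/8$ and $M=12r$.
- (b) $\nu=\lceil20m/s\rceil$ and $|S|=s$, with $\phi=s/(4m)$ and $M=4m\ln(em/s)$.

*Proof.* See Appendix B. ∎

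**Lemma 3.** In both cases of Lemma 2, the resulting tree block has resistance at most
$$R=2^{14}\,\frac M{\phi s}\sqrt{\frac ms}$$
for every set $S$ of the stated size.

*Proof.* See Appendix C. ∎

The essential point is that $R$ does not depend on $P$.

Now join $n$ copies of a block end to end. Copy $b\in\{0,\dots,n-1\}$ occupies the vertices $bP,\dots,(b+1)P$, and its weights are multiplied by $4^{-b}$. Let $\pi_t$ be the total weight of the edges at vertex $t$. Define $x^*\in\mathbb R^{nP}$ by $x^*_t=\sqrt{\pi_t}$ for $1\le t\le nP$. For $x\in\mathbb R^{nP}$ put
$$u_0=0,\qquad u_t=1-x_t/x_t^*\quad(t\ge1),$$
and let $u^{(b)}$ be the restriction of $u$ to copy $b$. Set
$$Q_{w,b}(x)=\tfrac14\,4^{-b}E_w(u^{(b)}),\qquad Q_w=\sum_bQ_{w,b}.$$
Let $V_k$ be the space of vectors supported on the first $k$ coordinates. Let $\Sigma(k)$ be the set of workers that hold a long edge $\{t,t'\}$ with $t<k<t'$.

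**Lemma 4.** These functions have the following properties.

- (a) $Q_w(x)=\|G_w(x-x^*)\|^2$ for some matrix $G_w$, and $\nabla^2Q_w\preceq I$.
- (b) If the block has resistance at most $R$ for $S$, then $\|x-x^*\|^2\le160PR\cdot\frac1m\sum_{w\in S}Q_w(x)$.
- (c) For $k\ge1$ we have $|\Sigma(k)|\le s$. If $x\in V_{k-1}$ and $w\notin\Sigma(k)$, then $\nabla Q_{w,b}(x)\in V_k$ for every $b$.
- (d) If $n\ge\lfloor T/P\rfloor+2$ and $x\in V_T$, then $\|x-x^*\|\ge0.4\cdot2^{-T/P}\|x^*\|$.

*Proof.* See Appendix D. ∎

The next lemma is the usual resisting oracle, adapted to stragglers.

**Lemma 5.** Let $\varphi_1,\dots,\varphi_m$ be differentiable on $\mathbb R^{N_0}$, and let $T<N_0$. Suppose that for every $1\le k\le T$ and every list of at most $q$ points of $V_{k-1}$, all but at most $s$ workers have $\nabla\varphi_w\in V_k$ at every listed point. Fix such an exceptional set for each $k$ and list, and let it be the straggler set.

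Then for every deterministic method there is a matrix $U$ with $N=N_0+qT+1$ rows and $N_0$ orthonormal columns such that, on the costs
$$f_w(x)=\varphi_w(U^\top x)+\frac L2\|x-UU^\top x\|^2,\tag{5}$$
the output after $T$ rounds satisfies $U^\top\hat x\in V_T$.

*Proof.* See Appendix E. ∎

### B. Lower Bound for Least Squares

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let
$$\kappa\ge160,\qquad40\log_2\kappa\le s\le r\le m/2,\qquad0<\epsilon\le1/8.$$
There is a periodic sequence of straggler sets of size at most $s$, depending only on $m,r,s,\kappa$, for which the following holds. For every deterministic method, with any list length $q$, and every
$$T\le c\,(\sqrt\kappa+\kappa/\tau)\ln(1/\epsilon),$$
there are a dimension $N$ and costs $f_w(x)=\|G_wx-y_w\|^2$ with $y_w=G_wx^*$, satisfying Assumptions 1 and 2, on which the output after $T$ rounds is not $\epsilon$-accurate.

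*Proof.* Suppose that a block has resistance at most $R$ for all $|S|\ge m-r$, and that
$$80PR\le\kappa.\tag{6}$$
Take $n=\lfloor T/P\rfloor+2$ and $\varphi_w=LQ_w$. By Lemma 4(c), Lemma 5 applies with the straggler sets $\Sigma(k)$, which have period $P$.

By Lemma 4(a), the costs (5) are $L$-smooth least-squares functions that vanish at $Ux^*$. They satisfy Assumption 2. On the range of $U$ this follows from Lemma 4(b) and (6). On its orthogonal complement it follows from $|S|\ge m/2$ and $L\ge2\sigma$.

If $T\le\frac P2\log_2(1/\epsilon)$, Lemma 4(d) gives
$$\|\hat x-Ux^*\|\ge\|U^\top\hat x-x^*\|\ge0.4\sqrt\epsilon\,\|x^*\|>\epsilon\|Ux^*\|.\tag{7}$$
It remains to find a block satisfying (6) whose length is at least a constant times $\sqrt\kappa+\kappa/\tau$.

A path block has $R=2P$. It satisfies (6) with $P=\lfloor\sqrt{\kappa/160}\rfloor\ge\sqrt{\kappa/640}$.

A tree block from Lemma 2(a) has $R=96\cdot2^{14}\tau$. Put $P^*=\kappa/(80R)$. If $P^*<h$, then $h\le2\tau$ gives $\kappa=O(\tau^2)$. In that case $\kappa/\tau=O(\sqrt\kappa)$, and the path block suffices.

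If $P^*\ge h$, let $D$ be largest with $h2^D\le P^*$. Then $D+1\le\log_2\kappa$, so (2) holds with $\nu=20$. This tree block satisfies (6) and has $P>P^*/2$, a constant times $\kappa/\tau$. Use the longer of the two blocks. ∎

**Remark 3.** If the points and output of a method are linear combinations of the gradients it has received, Lemma 4(c) keeps them in $V_k$ after round $k$ without any rotation. For such methods the bound holds whatever random choices they make. SRDO started at the origin is of this kind.

**Corollary 1.** Let $\kappa\ge160$, $\;100\,d\log_2\kappa\le s\le r\le m/2$ and $0<\epsilon\le1/8$. Consider a coded system with at most $s$ straggling machines per round, whose $m$ parts satisfy Assumptions 1 and 2. In the worst case over costs, dimensions and straggler sequences, a deterministic method needs:

- (a) $\Omega\big((\sqrt\kappa+\kappa/(d^{3/2}\tau))\log(1/\epsilon)\big)$ rounds, if each part is stored on at most $d$ machines;
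- (b) $\Omega\big((\sqrt\kappa+\kappa/\tau)\log(1/\epsilon)\big)$ rounds, if the placement is cyclic and $d$ divides $m$ and $r$.

*Proof.* Let $s'=\lfloor s/(2d)\rfloor$. Then $s'\ge40\log_2\kappa$ and $s'\ge s/(4d)$.

(a) Any $s'$ parts can be hidden by silencing at most $s$ machines. The messages of the remaining machines are functions of the replies for the other parts. Hence Theorem 2 applies with parameters $(m,r,s')$, for which (1) is at most $8d^{3/2}\tau$.

(b) Take the costs $f'_1,\dots,f'_{m/d}$ of Theorem 2 for the parameters $(m/d,r/d,s')$, for which (1) is at most $8\tau$. Divide the parts into runs of $d$ consecutive parts, and give every part of run $i$ the cost $f'_i$. A run meets $2d-1$ machines, so any $s'$ runs can be hidden.

To check Assumption 2, let $|S|\ge m-r$. Then $F_S=\frac dm\sum_i\theta_if'_i$, where $\theta_i\in[0,1]$ and $\sum_i(1-\theta_i)\le r/d$. At a fixed $x$, this expression is smallest when the $r/d$ largest values $f'_i(x)$ are deleted. It is therefore at least $\frac\sigma2\|x-x^*\|^2$. ∎

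In case (b), Theorem 1 attains the same order when machine $w$ evaluates part $w$ alone. Thus the $d$-fold replication gains at most a constant factor in the worst-case number of rounds.

### C. Lower Bound for Strongly Convex Costs

Corollary 1 of [1] assumes strongly convex costs with a common minimizer. Then a single worker already determines $x^*$. When all workers receive the same point, the obstruction nevertheless remains.

**Theorem 3.** Consider costs that are each $\sigma$-strongly convex and satisfy Assumption 1. Let $\kappa=L/\sigma$, $\;p=s/m\le1/2$ and $0<\epsilon\le1/8$.

- (a) Algorithm 1, run with $r=\lfloor m/2\rfloor$ and $\sigma/2$ in place of $\sigma$, is $\epsilon$-accurate after $O\big((\sqrt\kappa+p^{3/2}\kappa)\log(1/\epsilon)\big)$ rounds.
- (b) Let $\kappa\ge2^{16}$ and $s\ge20\sqrt{m\log_2\kappa}$. In the worst case over costs, dimensions and straggler sequences, every deterministic method with $q=1$ needs
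$$\Omega\Big(\Big(\sqrt\kappa+\frac{p^{3/2}}{\ln(e/p)}\,\kappa\Big)\log\frac1\epsilon\Big)$$
rounds.

*Proof.* For (a), Assumption 2 holds with the stated parameters and $\tau\ge p^{-3/2}/3$, so Theorem 1 applies.

For (b), put $s'=\lfloor s/2\rfloor\ge s/3$ and $p'=s'/m$. Blocks are built with $s'$ in place of $s$.

*Choice of the block.* We need a block and a number $R'$ such that $2^{16}PR'\le\kappa$ and, for every $u$,
$$R'E_w(u)\ge(u_P-u_0)^2\quad\text{for all but fewer than }s'\text{ workers }w.\tag{8}$$
A path block qualifies with $R'=P=\lfloor\sqrt\kappa/256\rfloor$.

A tree block from Lemma 2(b) satisfies (8) with
$$R'=p'R=2^{18}(p')^{-3/2}\ln(e/p'),$$
because $s'$ workers violating (8) would form a set contradicting Lemma 3. Put $P^*=\kappa/(2^{16}R')$. If $P^*<h$, then $h\le R'$ gives $\kappa/R'\le256\sqrt\kappa$, and we use the path block. Otherwise let $D$ be largest with $h2^D\le P^*$. Condition (2) holds, since
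$$(D+1)\nu\le\frac{21m}{s'}\log_2\kappa\le\frac{s'}2.$$
Use the longer of the two blocks. In all cases $P$ is at least a constant times $\sqrt\kappa+p^{3/2}\kappa/\ln(e/p)$.

*The costs.* Take $n=\lfloor T/P\rfloor+2$. Let $x_{[b]}$ consist of the coordinates $bP<t\le(b+1)P$ of $x$. Then $\|x^*_{[b]}\|^2\le(2+\frac14)\Pi4^{-b}\le12P4^{-b}$. Define
$$\theta_b=2\sigma\|x^*_{[b]}\|^2\le24\sigma P4^{-b},$$
$$\zeta_{w,b}(x)=\frac L{16}\sum_{i\le b}2^{i-b}Q_{w,i}(x)+\frac\sigma2\|x_{[b]}+x^*_{[b]}\|^2.$$
Let $\chi_b$ be the $C^1$ function that vanishes on $(-\infty,\theta_b]$, has second derivative $1/\theta_b$ on $(\theta_b,2\theta_b)$, and has slope 1 on $[2\theta_b,\infty)$. Set
$$\varphi_w(x)=\frac\sigma2\|x-x^*\|^2+\sum_b\chi_b(\zeta_{w,b}(x)).$$
Each $\chi_b$ is convex, nondecreasing and nonnegative, and $\zeta_{w,b}(x^*)=\theta_b$. Hence $\varphi_w$ is $\sigma$-strongly convex with minimizer $x^*$.

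*Smoothness.* Restrict to a line traversed at unit speed. There $\zeta=\zeta_{w,b}$ is a nonnegative quadratic, so $(\zeta')^2\le2\zeta\zeta''$. The function $\chi_b(\zeta)$ is $C^1$ and piecewise polynomial. Since $\chi_b''$ vanishes above $2\theta_b$, its second derivative satisfies
$$\chi_b'\zeta''+\chi_b''(\zeta')^2\le5\zeta''.$$
Lemma 4(a) gives $\sum_b\zeta_{w,b}''\le L/8+\sigma$. Thus $\varphi_w''\le5L/8+6\sigma\le L$, and $\varphi_w$ is $L$-smooth.

*One coordinate per round.* Let $x\in V_{k-1}$, and define $b_0$ by $b_0P<k\le(b_0+1)P$. Then $u_0=0$ and $u_{(b_0+1)P}=1$. Since $\sum_{l\ge0}2^{-l/2}<4$, some $i\le b_0$ has
$$(u_{(i+1)P}-u_{iP})^2\ge2^{i-b_0}/16.$$
Let the stragglers be $\Sigma(k)$ together with the workers that violate (8) for $u^{(i)}$. There are at most $2s'\le s$ of them. For any other worker $w$ and every $b\ge b_0$,
$$\zeta_{w,b}(x)\ge\frac L{16}\,2^{i-b}\cdot\frac{4^{-i}}4\cdot\frac{2^{i-b_0}}{16R'}\ge\frac{L\,4^{-b}}{1024R'}\ge64\sigma P4^{-b}\ge2\theta_b.$$
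So $\chi_b'(\zeta_{w,b}(x))=1$ for all $b\ge b_0$.

A coordinate $t>k$ belongs to $x_{[b]}$ for some $b\ge b_0$. By Lemma 4(c), no $Q_{w,i}$ contributes to the derivative in that coordinate. Therefore
$$\partial_t\varphi_w(x)=\sigma(x_t-x^*_t)+\sigma(x_t+x^*_t)=2\sigma x_t=0.$$
Lemma 5 now applies with $q=1$. The costs (5) are $L$-smooth and $\sigma$-strongly convex with common minimizer $Ux^*$, and (7) holds for $T\le\frac P2\log_2(1/\epsilon)$. ∎

### D. Discussion Relative to the Number of Stragglers

With very few stragglers, least squares can be solved faster than Theorem 2 would suggest. The interpolation step below is borrowed from Lagrange coded computing [15].

**Proposition 2.** Let Assumptions 1–3 hold with quadratic costs, $r=m/2$ and $2s$ dividing $m$. For $\epsilon\le1/2$, a deterministic method with $q=1$ is $\epsilon$-accurate after $O(64^s\sqrt\kappa\log(1/\epsilon))$ rounds.

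*Proof.* Split the workers into $2s$ equal groups. Let $S_1,\dots,S_n$ be the unions of $s$ groups, where $n=\binom{2s}s\le4^s$. In every round some $S_l$ contains no straggler.

Each $F_{S_l}$ is $L$-smooth and $\sigma$-strongly convex. Keep one copy of the restarted accelerated gradient method for each of them. A copy is $\epsilon$-accurate after $k=O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations [10].

Let $v(\cdot)$ be the polynomial curve of degree less than $n$ such that $v(l)$ is the next query of copy $l$. Send $v(1),\dots,v(n^2)$ in successive rounds. Some $S_l$ replies in full in at least $n$ of them. Since $\nabla F_{S_l}(v(\cdot))$ is a polynomial of degree less than $n$, interpolation gives its value at $l$, and copy $l$ advances. After $n^3k$ rounds, some copy has advanced $k$ times. ∎

For $m=2s$ and $s\le\frac1{24}\log_2\kappa$, this is $O(\kappa^{3/4}\log(1/\epsilon))$, whereas $\kappa/\tau$ is of order $\kappa$. So the hypothesis $s\ge40\log_2\kappa$ in Theorem 2 cannot in general be weakened by more than a constant factor.

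## VI. Conclusion

For smooth convex costs with a common minimizer and quadratic growth after any $r$ deletions, the dimension-free deterministic round complexity is
$$\Theta\Big(\Big(\sqrt\kappa+\frac sr\sqrt{\frac sm}\;\kappa\Big)\log\frac1\epsilon\Big)$$
whenever $\kappa\ge160$, $40\log_2\kappa\le s\le r\le m/2$ and $\epsilon\le1/8$. The order is attained by using stale gradients for at most $\sqrt{m/s}$ rounds and ignoring workers that miss the start of a phase. The constants in the lower bounds are small, and we have not tried to optimize them. Three questions remain open: whether general randomized methods can do better, what the exact rate is when $s$ is below $\log\kappa$, and whether the factor $\ln(e/p)$ in Theorem 3 can be removed.

## Appendix

### A. Proof of Lemma 1

Let $\ell_j^\circ$ be the tangent of $F_S$ at $v_j$. Form $\ell_j$ from $\ell_j^\circ$ by replacing, for each $w\in S\setminus\Gamma_j$, the tangent of $f_w$ at $v_j$ with its tangent at $\bar v$. Then $\ell_j\le F_S$ and $\nabla\ell_j=g_j$.

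The tangent of $f_w$ at $v_j$ lies below $f_w$. In turn, $f_w$ lies below its tangent at $\bar v$ plus $\frac L2\|\cdot-\bar v\|^2$. At most $s$ tangents were replaced, so
$$\ell_j^\circ(z)\le\ell_j(z)+\frac\beta2\|z-\bar v\|^2\quad\text{for all }z.\tag{9}$$
Define
$$\psi_j(z)=\frac12\|z-\bar v\|^2+\sum_{l\le j}a_l\Big(\ell_l(z)+\frac\beta2\|z-\bar v\|^2\Big).$$
This function is 1-strongly convex and is minimized at $z_j$.

We show by induction that $A_jF_S(y_j)\le\psi_j(z_j)$. Both sides vanish for $j=0$. For $j\ge1$, strong convexity and (9) give the first line below, and the induction hypothesis with $\ell_j^\circ\le F_S$ gives the second:
$$\begin{aligned}
\psi_j(z_j)&\ge\psi_{j-1}(z_{j-1})+\tfrac12\|z_j-z_{j-1}\|^2+a_j\ell_j^\circ(z_j)\\
&\ge A_{j-1}\ell_j^\circ(y_{j-1})+a_j\ell_j^\circ(z_j)+\tfrac12\|z_j-z_{j-1}\|^2\\
&=A_j\ell_j^\circ(y_j)+\frac{A_j^2}{2a_j^2}\|y_j-v_j\|^2\\
&\ge A_j\Big(\ell_j^\circ(y_j)+\frac L2\|y_j-v_j\|^2\Big)\ge A_jF_S(y_j).
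\end{aligned}$$
Put $\ell=A_H^{-1}\sum_ja_j\ell_j$. Then $\ell\le F_S$, $\nabla\ell=\bar g$ and $\psi_H/A_H=\ell+\frac{\bar L}2\|\cdot-\bar v\|^2$. The minimum of the last function is $\ell(\bar v)-\|\bar g\|^2/(2\bar L)$. ∎

### B. Proof of Lemma 2

Choose the sets $W_I$ independently, each uniformly among the sets of its size. We use Hoeffding's comparison [14, Thm. 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. For a fixed set $C$ of $\rho m$ workers, put $X=\sum_{I\in\mathcal B}|W_I\cap C|$. Then
$$\mathbb E\,\xi^X\le(1-\rho+\rho\xi)^{\|\mathcal B\|}\qquad(\xi>0).\tag{10}$$
The number of rooted families with $k$ members is at most the Catalan number, hence at most $4^k$. Each has $\|\mathcal B\|\ge\nu k$.

(a) It suffices to consider $|S|=m-r$. Let $C=[m]\setminus S$, $\rho=r/m\le1/2$ and $\xi=1/\rho$. Inequality (4) fails exactly when $X>\frac34\|\mathcal B\|+3r$. By (10) and Markov's inequality, this has probability at most
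$$\big((2-\rho)\rho^{3/4}\big)^{\|\mathcal B\|}\rho^{3r}\le0.9^{20k}\rho^{3r}<8^{-k}\rho^{3r}.$$
Here we used that $(2-\rho)\rho^{3/4}$ increases on $(0,1/2]$ and is below $0.9$ at $1/2$. The number of sets $S$ is $\binom mr\le(e/\rho)^r\le\rho^{-3r}$.

(b) Let $C=S$, $\rho=s/m$ and $\xi=1/e$. The right side of (10) is at most $e^{-5\rho\|\mathcal B\|/8}$. Inequality (4) fails exactly when $X<\frac\rho2(\|\mathcal B\|-M)$. This has probability at most
$$e^{-\rho\|\mathcal B\|/8}e^{-\rho M/2}\le e^{-2.5k}(e/\rho)^{-2s}<8^{-k}\binom ms^{-1}.$$

In both cases the total failure probability is less than $\sum_{k\ge1}4^k8^{-k}=1$. ∎

### C. Proof of Lemma 3

In both cases $|S|\ge\phi m$ and $M\ge s/\phi$. Call an interval $I$ *weak* if $|W_I\cap S|<\phi|W_I|$.

Fix $t$, and let $I_0$ be an interval of level 0 containing $t$. Let $\mathcal B$ be the smallest family that contains $I_0$, its ancestors, and every weak child of a member. It is rooted. By (3), $I_0$ and its ancestors contribute at most $s$ to the left side of (4). All other members are weak. Hence
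$$2\phi(\|\mathcal B\|-M)\le s+\phi\|\mathcal B\|,$$
and so $\|\mathcal B\|\le3M$. By (3), the number $n_j$ of members of level $j$ satisfies
$$n_j\le\frac{3M}{s_j}\le\frac{48M}s\Big(\frac87\Big)^j.$$

The interval $[0,P]$ is tiled by the level-0 members of $\mathcal B$ together with the non-members whose parent is a member. Tiles of the second kind are not weak, and $I_0$ is a tile of the first kind. Walk from $0$ to $t$, using short edges in tiles of the first kind and the long edge of each tile of the second kind.

The walk uses at most $hn_0$ short edges, each with coefficient $|S|/m\ge\phi$ in $E_S$. It uses at most $2n_{j+1}$ long edges of level $j$, each with coefficient at least
$$h\Big(\frac32\Big)^j\frac{\phi s_j}m\ge\frac{\phi hs}{16m}\Big(\frac{21}{16}\Big)^j.$$
By Cauchy–Schwarz, $(u_t-u_0)^2$ is at most $E_S(u)$ times the sum of the reciprocal coefficients along the walk. That sum is at most
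$$\frac M{\phi s}\Big(48h+96\cdot\frac87\cdot\frac{16m}{hs}\sum_{j\ge0}\Big(\frac{128}{147}\Big)^j\Big)\le\frac M{\phi s}\Big(48h+\frac{14000\,m}{hs}\Big).$$
Since $\sqrt{m/s}\le h\le2\sqrt{m/s}$, this is at most $R$. ∎

### D. Proof of Lemma 4

Here $\gamma_e$ includes the factor $4^{-b}$ of the copy containing $e$. Since $u_0=0$,
$$\|x-x^*\|^2=\sum_{t\ge1}\pi_tu_t^2=\sum_{e=\{t,t'\}}\gamma_e(u_t^2+u_{t'}^2).\tag{11}$$

(a) Each $u_t-u_{t'}$ is linear in $x-x^*$, which gives the stated form. The inequality $(u_t-u_{t'})^2\le2(u_t^2+u_{t'}^2)$ and (11) give $Q_w(x)\le\frac12\|x-x^*\|^2$.

(b) Put $\eta_i=2^{-i}E_S(u^{(i)})^{1/2}$. For a vertex $t$ of copy $b$, apply the resistance bound in copies $0,\dots,b$. This gives
$$4^{-b}u_t^2\le R\Big(\sum_{i\le b}2^{i-b}\eta_i\Big)^2\le2R\sum_{i\le b}2^{i-b}\eta_i^2.$$
The edges of copy $b$ have total weight $4^{-b}\Pi$. Summing in (11) gives $\|x-x^*\|^2\le8\Pi R\sum_i\eta_i^2$. Finally, $\Pi\le5P$ and $\sum_i\eta_i^2=\frac4m\sum_{w\in S}Q_w(x)$.

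(c) At each level at most one long edge has $t<k<t'$, so (3) gives $|\Sigma(k)|\le s$. If $x\in V_{k-1}$, then $u_t=1$ for all $t\ge k$. Consider an edge held by $w\notin\Sigma(k)$ with an end beyond $k$. Its other end is at least $k$, so its term has zero gradient at $x$. All other edges held by $w$ involve only the first $k$ coordinates.

(d) On copy $b=\lfloor T/P\rfloor+1$ we have $u\equiv1$. By (11), $\|x-x^*\|^2\ge2\Pi4^{-b}$, while $\|x^*\|^2\le\frac83\Pi$. The ratio is at least $\frac3{16}4^{-T/P}$, and $\sqrt{3/16}>0.4$. ∎

### E. Proof of Lemma 5

We choose the columns $U_1,U_2,\dots$ while the method runs. Once the list of round $k$ is known, let $U_k$ be a unit vector orthogonal to $U_1,\dots,U_{k-1}$ and to all points listed so far. After round $T$, choose the remaining columns orthonormal and orthogonal to the earlier columns, to all listed points and to $\hat x$. Each choice involves at most $N-1$ orthogonality conditions, so it is possible.

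Let $v$ be listed in round $k$. Then $U^\top v\in V_{k-1}$, and both $U^\top v$ and $UU^\top v$ depend only on $U_1,\dots,U_{k-1}$. The stragglers are the exceptional set for the list of points $U^\top v$. For any other worker,
$$\nabla f_w(v)=U\nabla\varphi_w(U^\top v)+L(v-UU^\top v)$$
depends only on $U_1,\dots,U_k$, and so does $f_w(v)$. The replies can therefore be given before the later columns are chosen, and they agree with the final costs. By construction $U^\top\hat x\in V_T$. ∎
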